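# Identifying Discrete Latent Models by Counting Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent states can be interpreted only when the observed distributions determine them. The main theorem of *Learning Discrete Latent Models from Discrete Observations* asserts this for $D$ binary latent variables, $N\ge 2^D$ binary observed variables and $K\ge 2^{D+1}-N$ domains. It is proved there by citing the multiway form of Kruskal's theorem. We give a direct proof that uses only the extension of a vector to a basis and the pigeonhole principle. The printed theorem omits the nondegeneracy hypothesis of the result it cites, and we show that it is false without such a hypothesis. Our proof reaches the same thresholds and covers every model to which the citation applies.

## 1 INTRODUCTION

A latent variable model is *identifiable* if the distribution of its observations determines its parameters, apart from the names of the latent states. When the states are diseases and the observations are symptoms, for example, identifiability says that the symptom rates of each disease could in principle be learned from undiagnosed patients. Data from several populations, or *domains*, can help, since prevalence changes between populations while the symptom rates stay fixed.

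The paper *Learning Discrete Latent Models from Discrete Observations* (henceforth LDLM) quantifies this benefit in its strict identifiability result, Theorem 4. Its proof is an appeal to Sidiropoulos & Bro (2000), who build on the tensor uniqueness theorem of Kruskal (1977). Allman et al. (2009) developed this approach to latent variable models systematically.

Kruskal's theorem has several proofs. Stegeman & Sidiropoulos (2007) and Landsberg (2009) follow Kruskal in using his permutation lemma. Rhodes (2010) combines simultaneous diagonalization with induction. Lovitz & Petrov (2023) prove a generalization using ear decompositions of matroids. More recent proofs go through decomposition algorithms (Bhargava et al., 2026; Sivan, 2026) or contraction varieties (Taveira Blomenhofer & Lovitz, 2026). For binary observations in a single domain, Tahmasebi et al. (2018) give an induction based on polynomials, and Gordon et al. (2023) use diagonalization. The work of Tahmasebi et al. is the closest to ours, and we start from their polynomial identity.

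In this paper, we deduce the multi-domain theorem from one short counting lemma. Applied to one point and then to two, the lemma matches the latent states of any two models that have the same observed distributions. The argument needs no induction, eigenvectors, matroids or tensor theory, and it relies on no cited result.

One correction is unavoidable. Theorem 4 of LDLM is false as printed (Section 4), because it leaves out the hypothesis of the Sidiropoulos–Bro theorem. We prove it under a hypothesis weaker than the omitted one.

## 2 PROBLEM STATEMENT

We use the model of LDLM and write $R=2^D$ for the number of latent states, where $D\ge1$.

MODEL SETTING

- The observed vector $\mathbf X$ takes values in $\{0,1\}^N$. The latent vector $\mathbf Z\in\{0,1\}^D$ has states $\mathbf z_1,\dots,\mathbf z_R$. The domains are $\mathbf u_1,\dots,\mathbf u_K$.
- State $l$ has a *point* $\beta_l\in[0,1]^N$, with coordinates $\beta_{i,l}=P(X_i=0\mid \mathbf Z=\mathbf z_l)$.
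- State $l$ has a *weight vector* $b_l\in\mathbb R^K$, with entries $P(\mathbf Z=\mathbf z_l\mid\mathbf u_k)$. These vectors are the columns of a $K\times R$ matrix $B$.

**Assumption 1.** *The standing conditions of LDLM hold:*

1. *Given $\mathbf Z$, the variables $X_1,\dots,X_N$ are independent.*
2. *No $P(X_i\mid\mathbf Z)$ depends on the domain.*
3. *In each domain, the probability table $P(\mathbf X\mid\mathbf u_k)$ has tensor rank $R$, so it is not a sum of fewer than $R$ product tables.*

The first two conditions give

$$P(\mathbf X\mid\mathbf u_k)=\sum_{l=1}^R B_{k,l}\prod_{i=1}^N P(X_i\mid\mathbf Z=\mathbf z_l).\tag{1}$$

The third makes every entry of $B$ positive. LDLM does not say which notion of rank it intends. The choice does not affect our main proof, which uses the third condition only to know that each $b_l\ne0$.

**Definition 1** (Identifiability). *A* rival *is any model of the form (1), with $R$ states and parameters $(\tilde\beta_m,\tilde b_m)$, that gives the same distribution of $\mathbf X$ as the true model in every domain. We call $P(X_i\mid\mathbf Z)$ and $P(\mathbf Z\mid\mathbf u)$* identifiable *if for each rival there is a permutation $\sigma$ such that $\tilde\beta_m=\beta_{\sigma(m)}$ and $\tilde b_m=b_{\sigma(m)}$ for all $m$.*

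Nothing else is required of a rival. Its weights may vanish and its points may coincide, so we always count points by their indices.

## 3 IDENTIFIABILITY WITH FLEXIBLE MAPPING

In this section we state the results and relate their hypotheses to those of LDLM. The lemma and the two theorems are proved in Appendix A.2.

### 3.1 STRICT IDENTIFIABILITY

**Definition 2** (Separating variable). *The variable $X_i$ is* separating *if the numbers $\beta_{i,1},\dots,\beta_{i,R}$ are distinct.*

**Definition 3** (Test). *A* test *is a polynomial $f(t)=\prod_{i\in I}(t_i-c_i)$, where $I\subseteq\{1,\dots,N\}$ and $c_i\in\mathbb R$. It* kills *the points at which it vanishes.*

By (1), the mean of $\prod_{i\in I}(\mathbf 1\{X_i=0\}-c_i)$ in domain $k$ is the $k$-th entry of $\sum_l f(\beta_l)b_l$. A rival gives the same means. Hence, for every test $f$,

$$\sum_{l=1}^R f(\beta_l)\,b_l=\sum_{m=1}^R f(\tilde\beta_m)\,\tilde b_m.\tag{2}$$

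**Lemma 1** (Counting lemma). *Suppose that every $X_i$ is separating, every $b_l$ is nonzero, and $N+\operatorname{rank}B\ge2R$. Fix a rival. If a test with at most $s$ factors kills $s$ rival points, then it kills at least $s$ true points.*

The idea is that killing all the rival points takes $R$ factors, and reducing the true weight vectors to an independent set takes $R-\operatorname{rank}B$ more. The inequality provides a separate coordinate for each factor. The cases $s=1$ and $s=2$ of the lemma give the main theorem.

**Theorem 1.** *Under Assumption 1, let $n$ be the number of separating variables. If*

$$n+\operatorname{rank}B\ge 2^{D+1},\tag{3}$$

*then $P(\mathbf Z\mid\mathbf u)$ and all the $P(X_i\mid\mathbf Z)$, $1\le i\le N$, are identifiable.*

The thresholds of LDLM follow when $n$ and $\operatorname{rank}B$ are as large as the dimensions allow.

**Assumption 2.** *Every $X_i$ is separating, and $\operatorname{rank}B=\min(K,R)$.*

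**Corollary 1** (Theorem 4 of LDLM, corrected). *Under Assumptions 1 and 2, the inequalities $N\ge2^D$ and $K\ge2^{D+1}-N$ imply identifiability.*

*Proof.* Together the inequalities say that $N+\min(K,R)\ge2R$, which is (3). $\square$

Assumption 2 holds whenever the differences $\beta_{i,l}-\beta_{i,l'}$, for $l\ne l'$, and one maximal minor of $B$ are nonzero. These quantities and the entries of $B$ are nonzero polynomials in the free parameters. The two inequalities alone therefore give identifiability for almost every model.

**Theorem 1 covers every case that the proof in LDLM establishes.** The Kruskal rank $\kappa(M)$ of a matrix is the largest $q$ such that any $q$ of its columns are independent. Sidiropoulos & Bro (2000, Theorem 3) show that a decomposition into $R$ nonzero product tensors of order $d\ge3$ is unique if the Kruskal ranks of its factor matrices sum to at least $2R+d-1$.

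LDLM applies this with $d=N+1$. The factor matrices are $B$ and the $2\times R$ tables $P(X_i\mid\mathbf Z)$. Such a table has Kruskal rank $2$ if $X_i$ is separating, and $1$ otherwise. The hypothesis of the cited theorem is thus exactly

$$n+\kappa(B)\ge2R.$$

Since $\kappa(B)\le\operatorname{rank}B$, it implies (3).

### 3.2 WITH FURTHER INDEPENDENCE CONDITION

Theorem 5 of LDLM goes on to recover the distributions of the individual latent variables. This also follows from Theorem 1, and the distinct marginals required there are not needed.

**Assumption 3.** *In the true model and in the rivals considered, $Z_1,\dots,Z_D$ are independent within each domain.*

**Theorem 2.** *Under Assumptions 1 and 3 and inequality (3), the marginals $P(Z_j\mid\mathbf u)$ are determined up to reordering the latent variables and exchanging the labels $0,1$ of some of them. The same relabeling serves for all domains.*

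## 4 EXAMPLES

We now show that Assumption 1 and the inequalities on $N$ and $K$ do not suffice by themselves.

**Example 1.** Take $D=2$, any $N\ge4$ and any $K\ge\max(1,8-N)$. In domain $k$, let $Z_1$ and $Z_2$ be independent, with $P(Z_1=0)=1/2$ and $P(Z_2=0)=1/(k+2)$. Let $X_1$ and $X_2$ be copies of $Z_1$, flipped with probabilities $1/4$ and $1/3$ respectively. Let $X_3,\dots,X_N$ be copies of $Z_2$, each flipped with probability $1/4$. All flips are independent.

In each domain, the joint table of $(X_1,X_3)$ against $(X_2,X_4)$ is a Kronecker product of two invertible $2\times2$ matrices, so it has rank $4$. The full table therefore has tensor rank at least $4$, and exactly $4$ by (1). Thus Assumption 1 holds.

Now exchange the flip probabilities of $X_1$ and $X_2$. In both models this pair is independent of the other observed variables, has uniform marginals, and disagrees with probability $5/12$. The observed distributions are therefore equal. However, the values of $P(X_1=0\mid\mathbf Z)$ are $\{1/4,3/4\}$ in one model and $\{1/3,2/3\}$ in the other, so no permutation of states relates them.

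**Example 2.** One might instead read the rank condition as referring to the $2^N\times K$ matrix $P(\mathbf X\mid\mathbf u)$. The printed theorem fails under that reading too. Take $D=1$ and $N=K=2$, with $X_2$ an independent fair coin. Let $P(X_1=0\mid\mathbf u)$ equal $1/3$ and $2/3$ in the two domains, so that the matrix has rank $2$. This arises from $(\beta_{1,1},\beta_{1,2})=(0,1)$ with $b_2=(1/3,2/3)$. It also arises from $(\beta_{1,1},\beta_{1,2})=(1/4,3/4)$ with $b_2=(1/6,5/6)$.

## 5 DISCUSSION

Under Assumption 1, the conclusions are as follows.

1. The thresholds of LDLM alone: identifiability can fail, though only on a null set of parameters.
2. The thresholds + Assumption 2: $P(X_i\mid\mathbf Z)$ and $P(\mathbf Z\mid\mathbf u)$ are identifiable.
3. Inequality (3): the same conclusion, allowing nonseparating variables and linearly dependent domains.
4. Inequality (3) + Assumption 3: the marginals $P(Z_j\mid\mathbf u)$ are also identifiable.

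The proof is short because a binary variable assigns a single number to each state, so one linear factor removes one state. We do not claim a proof of Kruskal's theorem for general tensors.

## REFERENCES

E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132, 2009.

V. Bhargava, L. J. Schulman and S. Sivan. An algorithmic proof of Kruskal's tensor decomposition theorem. *ICALP*, 2026. ECCC TR26-073.

S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.

J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138, 1977.

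J. M. Landsberg. Kruskal's theorem. arXiv:0902.0543, 2009.

LDLM. *Learning Discrete Latent Models from Discrete Observations.* Manuscript.

B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 11, 2023. arXiv:2103.15633.

J. A. Rhodes. A concise proof of Kruskal's theorem on tensor decomposition. *Linear Algebra and its Applications*, 432, 2010. arXiv:0901.1796.

N. D. Sidiropoulos and R. Bro. On the uniqueness of multilinear decomposition of N-way arrays. *Journal of Chemometrics*, 14:229–239, 2000.

S. Sivan. Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693, 2026.

A. Stegeman and N. D. Sidiropoulos. On Kruskal's uniqueness condition for the Candecomp/Parafac decomposition. *Linear Algebra and its Applications*, 420:540–552, 2007.

B. Tahmasebi, S. A. Motahari and M. A. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.

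A. Taveira Blomenhofer and B. Lovitz. Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562, 2026.

G. Xu. Identifiability of restricted latent class models with binary responses. *Annals of Statistics*, 45, 2017. arXiv:1603.04140.

# A APPENDIX

## A.1 BACKGROUND KNOWLEDGE

This section credits earlier ideas and compares proofs. Appendix A.2 does not depend on it.

### A.1.1 TENSOR DECOMPOSITION

Comparing the numbers of zeros that a functional produces in two decompositions is the idea behind Kruskal's permutation lemma. That lemma treats one factor matrix at a time and is proved by induction over subspaces. The permutations found for different factors must then be reconciled. Lemma 1 counts zeros of products across coordinates, and so yields one common permutation directly. The use of a basis in its proof is a standard device for showing independence of product tensors; compare Claim 8 of Lovitz & Petrov (2023).

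Our contribution is the proof of Theorem 1, since the statement also follows from Theorem 2 of Lovitz & Petrov. They require $1+\sum_j(d_j^S-1)\ge2|S|$ for every set $S$ of at least two states, where $d_j^S$ is the rank of the columns of the $j$-th factor matrix indexed by $S$. Under (3), the left side is at least $n+\operatorname{rank}B-(R-|S|)\ge R+|S|\ge 2|S|$.

### A.1.2 LATENT CLASS MODELS

For $K=1$, Theorem 1 is the binary case of a theorem of Tahmasebi et al. (2018), who also show that the bound $2R-1$ is sharp. Our separating variables are their strongly separable variables, and (2) is a vector-valued form of their characteristic polynomial identity. Removing states by choosing the constants $c_i$ appears in their proof, and earlier in the work of Xu (2017) on restricted latent class models. Their proof is an induction on $R$ over signed mixtures, with two cases and three appeals to the inductive hypothesis. Lemma 1 replaces that induction and handles all $K$ at once.

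Gordon et al. (2023) treat $K=1$ by the diagonalization method usually attributed to Jennrich. That method can be adapted to several domains by grouping the domain with some of the variables. A complete proof along those lines must show that two grouped matrices have full column rank, transfer this property to the rival, reduce to invertible matrices, match eigenvectors, and undo the scaling and grouping. In our proof, the work needed for the two rank statements reappears in Lemma 1 and in the recovery of the weights. A pigeonhole argument replaces the rest.

## A.2 PROOFS

### A.2.1 PROOF OF LEMMA 1

*Proof.* Any point $p$ can be killed by multiplying a test by $t_i-p_i$, where $i$ is any coordinate not yet used. Since the variables are separating, each factor kills at most one true point. Put $r=\operatorname{rank}B$. We will use at most $s+(R-s)+(R-r)\le N$ factors in total, so an unused coordinate is always available when needed.

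Suppose the given test kills fewer than $s$ true points. Multiply it by $R-s$ factors to kill the other rival points. Fewer than $R$ true points have now been killed, so some $\beta_l$ survives.

Extend $b_l\ne0$ to a set of $r$ linearly independent columns of $B$. Multiply by $R-r$ further factors to kill the true points belonging to the other columns. Each of these factors kills no true point except its target, so $\beta_l$ still survives.

For the resulting test, the right side of (2) is zero. The left side is a combination of independent columns in which $b_l$ has a nonzero coefficient. This is a contradiction. $\square$

### A.2.2 PROOF OF THEOREM 1

*Proof.* Fix a rival, and suppose first that every variable is separating. Say that two points *meet in coordinate $i$* if their $i$-th coordinates are equal, and that they *meet* if this holds for some $i$.

*In each coordinate, each rival point meets some true point.* Indeed, the test $t_i-\tilde\beta_{i,m}$ kills $\tilde\beta_m$, so it kills a true point by Lemma 1 with $s=1$.

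*No true point meets two rival points.* Suppose that $\beta_l$ meets one in coordinate $i$ and another in coordinate $j$, possibly with $i=j$. The test $\prod_{h\in\{i,j\}}(t_h-\beta_{h,l})$ kills both of them, but kills only one true point. This contradicts Lemma 1 with $s=2$.

The sets $L_m=\{l:\beta_l\text{ meets }\tilde\beta_m\}$ are therefore $R$ nonempty, pairwise disjoint subsets of $\{1,\dots,R\}$. Hence $L_m=\{\sigma(m)\}$ for a permutation $\sigma$. In every coordinate $\tilde\beta_m$ meets a true point, and that point can only be $\beta_{\sigma(m)}$. So $\tilde\beta_m=\beta_{\sigma(m)}$.

Relabel the rival so that $\sigma$ is the identity. For each $l$, kill the true points other than $\beta_l$ with one factor each, which is possible because (3) gives $n\ge R$. The resulting test $f_l$ has $f_l(\beta_l)\ne0$, and (2) becomes $f_l(\beta_l)b_l=f_l(\beta_l)\tilde b_l$. Thus $b_l=\tilde b_l$.

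If some variables are not separating, apply this argument to the marginal model on the $n$ separating ones. For any other coordinate $i$, the test $t_if_l$ in (2) then gives $\beta_{i,l}b_l=\tilde\beta_{i,l}b_l$. Since $b_l\ne0$, we have $\beta_{i,l}=\tilde\beta_{i,l}$. $\square$

### A.2.3 PROOF OF THEOREM 2

*Proof.* We use the folklore method for recovering nonnegative quantities from their subset sums. All entries of $B$ are positive, so we may define

$$v_j=\left(\log\frac{P(Z_j=1\mid\mathbf u_k)}{P(Z_j=0\mid\mathbf u_k)}\right)_{k=1}^K\in\mathbb R^K.$$

Order $\mathbb R^K$ lexicographically. This is a total order that is preserved by addition. Exchanging the labels of $Z_j$ negates $v_j$, so after relabeling we may assume $0\le v_1\le\dots\le v_D$.

By independence, the entrywise logarithms of the columns of $B$ are the vectors $w+\sum_{j\in J}v_j$ for $J\subseteq\{1,\dots,D\}$, where $w$ is the least of them. Theorem 1 determines this multiset. It therefore determines $w$, and hence the multiset of subset sums of the $v_j$.

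Once $v_1,\dots,v_{j-1}$ are known, delete their $2^{j-1}$ subset sums, counted with multiplicity. Every remaining sum includes some $v_h$ with $h\ge j$, and $v_j$ itself remains. So the least remaining sum is $v_j$. This determines $v_1,\dots,v_D$ in turn, and with them the marginals in every domain. $\square$
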